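# Optimal Decisions in Rehearsal Learning without the CARE Condition, at a Near-Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The AUF (Avoiding Undesired Future) problem asks for an action that maximizes the probability that an outcome lands in a desired region. For linear Gaussian rehearsal models, Du et al. (2025a) gave a Newton method with asymptotically quadratic convergence under the CARE condition, which requires the region to be a rectangle aligned with the noise. We remove this condition and determine the global complexity of the problem up to logarithmic factors. For every convex region, our Newton-type method reaches a $(1-\varepsilon)$ fraction of the maximal AUF probability after $\widetilde O((1+R)^{2/3})\log(1/\varepsilon)$ evaluations of the log-probability and its first two derivatives. Here $R$ is the distance to an optimal action in units of the noise, and $\widetilde O$ hides only powers of $\log(2+R)$. The bound is independent of the dimensions, of the shape of the region and of the initial probability. The method also converges quadratically, without nondegeneracy assumptions. The main tool is a dimension-free inequality, sharp up to its constant, that bounds the third derivative of the log-probability by the second. Finally, we prove that $\Omega((R/\log R)^{2/3}\log(1/\varepsilon))$ evaluations are necessary for large $R$ and small $\varepsilon$, even under CARE.

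## 1. Introduction

A prediction of a bad outcome is useful mainly if something can still be done about it. Zhou (2022) called the choice of such an action the *AUF problem*. Suppose that sensor readings $\mathbf X$ indicate that a chemical batch will miss its specification. An operator can alter process settings $\mathbf Z$, and wants the quality measurements $\mathbf Y$ to fall in the acceptable region $\mathcal S$. The probability of this event after the alteration is the *AUF probability*. Rehearsal learning (Qin et al., 2023) models it through influence relations learned from observational data.

For linear Gaussian models, Du et al. (2025a) showed how to maximize the AUF probability when $\mathcal S$ satisfies their CARE (canonical rectangle) condition. Their main theorem, Thm. 3.8, states that a projection-Newton method then converges to the maximum at a superlinear, at least quadratic, rate.

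That guarantee has two limitations. First, any other region is replaced by an inscribed rectangle, and optimality is lost. Second, the rate is asymptotic and does not bound the number of steps. Convexity alone does not settle these points. By Prékopa (1973), the negative log-probability is convex for every convex region. However, general convex methods then need a number of steps that grows with the dimension or polynomially in $1/\varepsilon$, as shown in Tab. 1.

*Table 1. Evaluations needed for relative error $\varepsilon$ with $n$ actionable variables, for large $R$ and $\varepsilon\le R^{-100}$.*

| Method | Region | Evaluations |
|---|---|---|
| Du et al. (2025a) | CARE | no global bound |
| Accelerated gradient (Nesterov, 1983) | convex | $O(R/\sqrt\varepsilon)$ |
| Accelerated second order (Carmon et al., 2022) | convex | $O((R^3/\varepsilon)^{2/7})$ |
| Cutting planes (Nemirovski & Yudin, 1983) | convex | $O(n)$ per digit of accuracy |
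| **Thm. 3.3** | convex | $O(R^{2/3}\log R\,\log(1/\varepsilon))$ |
| **Thm. 4.1** (lower bound) | CARE | $\Omega((R/\log R)^{2/3}\log(1/\varepsilon))$ |

Our starting point is that the curvature of the log-probability cannot change quickly *relative to its own size*, whatever the convex region. We make three contributions.

1. We prove a dimension-free curvature inequality for Gaussian probabilities of convex sets (Thm. 3.1).
2. We give a method that converges to the true optimum for every convex region, at a global linear rate depending only on $R$, and also quadratically (Thm. 3.3).
3. We show that the global rate is optimal up to a factor $O(\log^{5/3}R)$ among methods based on evaluations (Thm. 4.1). The hard instances satisfy CARE.

## 2. Preliminaries and problem setup

We use the linear Gaussian structural rehearsal model of Du et al. (2025a). Fix the observation and the true or estimated parameters. After an alteration $z\in\mathbb R^n$, the outcome is distributed as
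$$\mathbf Y\sim\mathcal N(b+Bz,\Gamma)\quad\text{in }\mathbb R^d,$$
where $b$, $B$ and $\Gamma\succ0$ do not depend on $z$ (Qin et al., 2023). CARE requires $\mathcal S$ to be a rectangle whose axes form an eigenbasis of $\Gamma$.

We assume only that $\mathcal S$ is convex with nonempty interior. It may be unbounded, and $B$ may have any rank. Alterations range over a nonempty compact convex set $\mathcal Z$, for example a box. The problem is
$$\mathbb P_A^\star=\max_{z\in\mathcal Z}\mathbb P_A(z),\qquad \mathbb P_A(z)=\mathbb P(\mathbf Y\in\mathcal S).$$

Write $\ell=-\log\mathbb P_A$. Let $|\cdot|$ be the Euclidean norm and $\|v\|_H^2=v^{\mathsf T}Hv$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\phi_d$ the standard normal density on $\mathbb R^d$.

Given a starting alteration $z_0\in\mathcal Z$, we use the coordinates $x=\Gamma^{-1/2}B(z-z_0)$. They range over a compact convex set $\mathcal K\ni0$ in the subspace $\mathcal E=\operatorname{range}(\Gamma^{-1/2}B)$. In these coordinates $\ell(z)=f(x)$, where
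$$f(x)=-\log\int_{\mathbb R^d}u(y)\,\phi_d(y-x)\,dy \tag{1}$$
and $u$ is the indicator of $\Gamma^{-1/2}(\mathcal S-b-Bz_0)$. All results of Sec. 3 hold more generally for any log-concave $u:\mathbb R^d\to[0,1]$ that is not almost everywhere zero.

Let $x^\star$ be a minimizer of $f$ on $\mathcal K$ of least norm, and put $R=|x^\star|$. Thus $R$ is the Mahalanobis distance through which the mean outcome has to be moved.

An *evaluation* returns $\ell,\nabla\ell,\nabla^2\ell$ at one point. This is the information used in each step of the algorithm of Du et al. (2025a). Given $B^{\mathsf T}\Gamma^{-1}B$, it is equivalent to the value, gradient and Hessian of $f$ on $\mathcal E$. An evaluation is *$\tau$-accurate* if these three have errors at most $\tau$, in absolute value, Euclidean norm and operator norm respectively. The reported Hessian is symmetric, and evaluations are exact unless stated otherwise.

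## 3. Our approach

We first state the curvature inequality, then the algorithm and its guarantee, and then two extensions. The proofs are in Appx. B and C.

### 3.1. A curvature inequality for the AUF problem

**Theorem 3.1.** *Let $f$ be as in Eq. (1). Let $x\in\mathbb R^d$, let $e,v$ be unit vectors, and put $h=v^{\mathsf T}\nabla^2f(x)v$. Then $0\le h\le1$ and*
$$\big|\nabla^3f(x)[e,v,v]\big|\le 6\,h\sqrt{1+\log(1/h)}, \tag{2}$$
*where the right side is $0$ if $h=0$. The constant $6$ cannot be replaced by one smaller than $\sqrt2$.*

The logarithm is therefore necessary. It can be traded for a small amount of regularization.

**Corollary 3.2.** *For $0<\mu\le1$, the function $f_\mu=f+\frac\mu2|\cdot|^2$ satisfies, for all $x,e,v$,*
$$\big|\nabla^3f_\mu(x)[e,v,v]\big|\le6\sqrt{1+\log(1/\mu)}\;|e|\;v^{\mathsf T}\nabla^2f_\mu(x)v .$$

In other words, $f_\mu$ is quasi-self-concordant with a constant that is independent of the region and of the dimension.

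### 3.2. Path-following Newton method for the AUF problem

Alg. 1 follows the minimizers of $f_\mu$ while $\mu$ is repeatedly halved. Each stage calls a routine SOLVE, defined in Appx. C, that minimizes a rescaled copy of $f_\mu$ to within $1$. Apart from evaluations, its steps are convex quadratic minimizations over the feasible set with at most one additional ball constraint. The algorithm does not need to know $R$ or $\varepsilon$.

> **Algorithm 1. Path-following Newton method**
>
> 1. Let $x_0$ be the projection of $-\nabla f(0)/2$ onto $\mathcal K$.
> 2. For $j=0,1,2,\dots$, set $\mu_j=2^{-j}$ and $M_j=6\sqrt{j+1}$. Define $F_j(s)=M_j^2\mu_j^{-1}f_{\mu_j}(s/M_j)$ on $M_j\mathcal K$, and let $x_{j+1}=\mathrm{SOLVE}(F_j,M_jx_j)/M_j$.
> 3. Throughout, keep the evaluated point $\hat x$ with the least value of $f$. After each evaluation made in lines 1 and 2, update $\hat x$, evaluate a Newton point
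> $$x^+\in\arg\min_{y\in\mathcal K}\ \langle\nabla f(\hat x),y-\hat x\rangle+\tfrac12\|y-\hat x\|^2_{\nabla^2f(\hat x)},$$
> and update $\hat x$ again. These two evaluations form a *round*.
>
> **Output** after round $t$: an alteration $z_t\in\mathcal Z$ corresponding to $\hat x$.

Let $\kappa\in(0,1]$ be the smallest positive eigenvalue of the Hessian of $f|_{\mathcal E}$ at $x^\star$, with $\kappa=1$ if there is none. Put
$$\Lambda(R)=(1+R)^{2/3}\log(2+R).$$

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. For every problem in Sec. 2, the errors $e_t=\log(\mathbb P_A^\star/\mathbb P_A(z_t))$ of Alg. 1 satisfy:*

1. *For $0<\varepsilon\le1/2$, we have $e_t\le\varepsilon$, and hence $\mathbb P_A(z_t)\ge(1-\varepsilon)\mathbb P_A^\star$, whenever*
$$t\ge C\,\Lambda(R)\log\frac{2+R}{\varepsilon}.$$
2. *For every $t\ge0$, we have $e_{t+1}\le648\,\kappa^{-3}e_t^2$.*

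Part 2 gives the convergence order of Du et al. (2025a, Thm. 3.8) for all convex regions. Their proof uses a positive definite Hessian and strict complementarity at the optimum (see their Prop. C.1). Neither is needed here. This matters because $\nabla^2\ell$ is singular whenever $n>d$. Part 1 also bounds the time until the quadratic phase takes effect.

**Corollary 3.4.** *Alg. 1 reaches $e_t\le\varepsilon\le1/2$ within*
$$O\Big(\Lambda(R)\log\frac{2+R}{\max\{\varepsilon,\kappa\}}+\log\log\frac4\varepsilon\Big)$$
*rounds. If the support of $u$ has diameter at most $D$, then $\log(1/\kappa)\le(D+2)^2$.*

### 3.3. Inexact evaluations and other AUF scenarios

For most regions, evaluations must be computed numerically. The global rate tolerates errors that are polynomially small in the target accuracy.

**Proposition 3.5.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $J=\lceil\log_2((1+R^2)/\varepsilon)\rceil$, and suppose all evaluations are $(\varepsilon/(2+R))^C$-accurate. Then lines 1 and 2 of Alg. 1 compute $x_{J+1}$ with at most $C\Lambda(R)\log((2+R)/\varepsilon)$ evaluations, and $f(x_{J+1})-f(x^\star)\le\varepsilon$.*

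Allowing a general $u$ in Eq. (1) covers two more scenarios. The indicator can be replaced by a log-concave desirability function, such as the product of probits of Du et al. (2026). Also, the noise can be the sum of the Gaussian and any independent log-concave vector, because convolution preserves log-concavity (Prékopa, 1973).

## 4. A nearly matching lower bound under CARE

Consider algorithms that are given $\mathcal Z$, $z_0=0$ and $B^{\mathsf T}\Gamma^{-1}B$, and otherwise learn about the instance only through evaluations. Alg. 1 and the projection-Newton iteration of Du et al. (2025a) are of this kind. An algorithm *succeeds* if its output satisfies $\mathbb P_A(z)\ge(1-\varepsilon)\mathbb P_A^\star$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $R\ge128$ and $0<\varepsilon\le R^{-100}$. Consider an algorithm that makes at most*
$$c\,(R/\log R)^{2/3}\log(1/\varepsilon)$$
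*evaluations.*

1. *If it is deterministic, then even with exact evaluations it fails on some CARE instance with $|x^\star|\le R$ in which $\mathcal Z$ is a box.*
2. *If it is randomized and evaluates only feasible points, then for every $\tau>0$ there are a CARE instance with $|x^\star|\le R$ and $\tau$-accurate evaluations on which it fails with probability more than $1/2$. Here $\mathcal Z$ is an ellipsoid.*

The proof is in Appx. D. In this range of $R$ and $\varepsilon$, Thms. 3.3 and 4.1 show that the worst-case number of evaluations is
$$\widetilde\Theta(R^{2/3})\,\log(1/\varepsilon),$$
both for CARE rectangles and for all convex regions. In particular, no superlinear rate holds uniformly over CARE instances with a given large $R$. A parameter such as $\kappa$ is therefore unavoidable in Thm. 3.3(2).

## 5. Discussion

Our bounds count evaluations. An evaluation amounts to the mass, mean and covariance of a Gaussian restricted to $\mathcal S$. Under CARE these have closed forms. In general they require quadrature or sampling, whose cost depends on the dimension and the accuracy. So CARE makes each evaluation cheap, but it reduces the worst-case number of evaluations by at most a power of $\log R$.

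The lower bound uses dimensions that grow with $R$ and $\log(1/\varepsilon)$, and in part 2 also with $1/\tau$. It does not constrain methods that read $B$ and $\mathcal S$ directly. A gap of $\log^{5/3}R$ between the two bounds remains. As in Du et al. (2025a), optimality refers to the model supplied to the algorithm, and estimation error is a separate question.

## 6. Related work

**Rehearsal learning.** Besides the CARE method, Du et al. (2025b) reformulate a long-term AUF objective as a quadratic program under additional assumptions. Qin et al. (2025), Tao et al. (2026) and Du et al. (2026) treat more general models by optimizing surrogate objectives. We keep the linear model and optimize the AUF probability itself.

**Gaussian smoothing and log-concavity.** The closest result to Thm. 3.1 that we know is Lemma 1 of Jambulapati et al. (2024). It gives Hessian stability, with a similar square root of a logarithm, for the Gaussian convolution of a Lipschitz convex function. Its proof uses that this Hessian is an average of translated Hessians, which fails for the logarithm of a convolution in Eq. (1). Bubeck & Eldan (2015) bound third moments of log-concave measures by their variance, whereas Eq. (2) bounds them by the *deficit* of the variance from one. Our proof uses the contraction theorem of Caffarelli (2000). The gap between that contraction and the identity was used to study near-Gaussian measures by De Philippis & Figalli (2017); see also Courtade & Fathi (2020).

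**Second-order methods.** Quasi-self-concordance goes back to Bach (2010). For such functions with constant $M$, Carmon et al. (2020) and Doikov (2023) obtain $(MR)^{2/3}$ rates up to logarithms. Combining these with Cor. 3.2 at one small $\mu$ gives bounds that grow at least like $\log^{4/3}(1/\varepsilon)$. We reach the optimal first power by amortizing over the regularization path. Our inner routine adapts the acceleration of Monteiro & Svaiter (2013), the ball-constrained Newton steps of Carmon et al. (2020), and the damping idea of Carmon et al. (2022).

The lower bound uses resisting oracles and chains (Nemirovski & Yudin, 1983; Arjevani et al., 2019) and random rotations (Woodworth & Srebro, 2016). The new step is to realize an exact second-order chain as the log-probability of a rectangle.

## 7. Conclusion

Optimal decisions in linear Gaussian rehearsal learning can be found at a fast rate for every convex desired region. A curvature inequality yields a dimension-free linear rate together with quadratic convergence. In terms of evaluations, the linear rate is optimal up to logarithms of $R$, even for CARE rectangles.

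## A. Definitions and standard facts

Let $G$ be a standard Gaussian vector. For a random variable $Z\ge0$, write $\operatorname{Ent}Z=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$.

**Fact A.1** (Caffarelli, 2000; see also Fathi et al., 2020). *Suppose a probability measure $\nu$ has a log-concave density with respect to the law of $G$. Then there is a convex function whose gradient $T$ is 1-Lipschitz and satisfies $T(G)\sim\nu$.* In particular, almost everywhere $DT$ exists, is symmetric, and satisfies $0\preceq DT\preceq I$.

**Fact A.2** (Boucheron et al., 2013, Chs. 3 and 5). *For Lipschitz $g$,*
$$\operatorname{Var}g(G)\le\mathbb E|\nabla g(G)|^2,\qquad \operatorname{Ent}\big(g(G)^2\big)\le2\,\mathbb E|\nabla g(G)|^2 .$$
*If $g$ is 1-Lipschitz and $X=g(G)$ is centered, then $\mathbb E\exp(sX)\le \exp(s^2/2)$ for all real $s$.*

For such an $X$ and any square-integrable $Z\ge0$, the variational formula for entropy gives $s\,\mathbb E[XZ]\le\operatorname{Ent}Z+\frac{s^2}2\mathbb EZ$. Optimizing over $s$ yields
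$$|\mathbb E[XZ]|\le\sqrt{2\,\mathbb EZ\,\operatorname{Ent}Z}. \tag{3}$$

We also use Gaussian integration by parts, $\mathbb E[\langle G,v\rangle g(G)]=\mathbb E\,\partial_vg(G)$, for products $g$ of Lipschitz functions.

## B. Proofs

### B.1. Proof of Theorem 3.1

Let $\nu$ have density proportional to $u(y)\exp(\langle x,y\rangle)\phi_d(y)$. Since $|x|^2/2-f(x)$ is the logarithm of its normalizing constant,
$$h=1-\mathbb EY_v^2,\qquad \nabla^3f(x)[e,v,v]=-\mathbb E[Y_eY_v^2].$$
Here $Y$ is a sample from $\nu$ minus its mean, and subscripts denote inner products.

By Fact A.1 we can write $Y=G-W(G)$, where $Y$ is a 1-Lipschitz function of $G$, $\mathbb EW=0$, and $A=DW$ is symmetric with $0\preceq A\preceq I$. Write $A_{ev}=e^{\mathsf T}Av$ and $a=\mathbb EA_{vv}$. From $A^2\preceq A$ and Fact A.2,
$$\mathbb EW_v^2\le\mathbb E|Av|^2\le a,\qquad \operatorname{Ent}(W_v^2)\le2a. \tag{4}$$
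Integration by parts gives $\mathbb E[G_vW_v]=a$. Hence $h=2a-\mathbb EW_v^2$, and
$$0\le\mathbb EW_v^2\le a\le h\le1. \tag{5}$$

Since $Y_e$ is centered,
$$\mathbb E[Y_eY_v^2]=\mathbb E[Y_e(G_v^2-1)]-2\,\mathbb E[G_vY_eW_v]+\mathbb E[Y_eW_v^2].$$
The first term equals $-\mathbb E[W_e(G_v^2-1)]=-\mathbb E[G_vA_{ev}]$. Now integrate $\mathbb E[G_eG_vW_v]$ by parts in two ways, along $e$ and along $v$. Because $\mathbb EW_v=0$ and $A$ is symmetric, this gives $\mathbb E[G_vA_{ev}]=\mathbb E[G_eA_{vv}]$. For the second term,
$$\mathbb E[G_vY_eW_v]=\mathbb E\,\partial_v(Y_eW_v)=-\mathbb E[A_{ev}W_v]+\mathbb E[Y_eA_{vv}].$$
Altogether,
$$\mathbb E[Y_eY_v^2]=-\mathbb E[G_eA_{vv}]-2\,\mathbb E[Y_eA_{vv}]+2\,\mathbb E[A_{ev}W_v]+\mathbb E[Y_eW_v^2]. \tag{6}$$

If $a=0$, all four terms vanish. Otherwise we bound them as follows.

- Since $0\le A_{vv}\le1$, we have $\operatorname{Ent}A_{vv}\le a\log(1/a)$. By Eq. (3), the first two expectations are each at most $a\sqrt{2\log(1/a)}$ in absolute value.
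- By Cauchy–Schwarz and Eq. (4), $|\mathbb E[A_{ev}W_v]|\le a$.
- By Eqs. (3) and (4), $|\mathbb E[Y_eW_v^2]|\le2a$.

Therefore
$$|\mathbb E[Y_eY_v^2]|\le a\big(3\sqrt{2\log(1/a)}+4\big)\le\sqrt{34}\,a\sqrt{1+\log(1/a)} .$$
The function $a\sqrt{1+\log(1/a)}$ increases on $[0,1]$, so Eq. (5) gives Eq. (2).

For sharpness, let $d=1$ and let $u$ be the indicator of $[0,\infty)$. Then $f=-\log\Phi$. As $x\to\infty$, we have $h\sim x\phi(x)$, $|f'''|\sim x^2\phi(x)$ and $\log(1/h)\sim x^2/2$. So $|f'''|/(h\sqrt{1+\log(1/h)})\to\sqrt2$. ∎

### B.2. Proof of Corollary 3.2

It suffices to check that $h\sqrt{1+\log(1/h)}\le(h+\mu)\sqrt{1+\log(1/\mu)}$. For $h\ge\mu$ this is immediate. For $h<\mu$ it follows from the monotonicity used above. ∎

### B.3. Proof of Proposition 3.5

From here through Appx. C, all derivatives are taken within $\mathcal E$. Call a smooth function $F$ *normalized* if everywhere
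$$\nabla^2F\succeq I,\qquad|\nabla^3F[e,v,v]|\le|e|\,v^{\mathsf T}\nabla^2F\,v .$$
By Cor. 3.2, every $F_j$ is normalized. Write $\operatorname{gap}(s)$ for $F(s)$ minus its minimum over the feasible set. The next lemma is proved in Appx. C.

**Lemma B.1.** *Let $F$ be normalized, let the feasible set be compact and convex, and let $s$ be feasible with $\operatorname{gap}(s)=\Delta$. Without knowing $\Delta$, $\mathrm{SOLVE}(F,s)$ returns an evaluated point with gap at most $1$. It uses $O((2+\Delta)^{1/3}\log(2+\Delta))$ evaluations at feasible points, and accuracy $(2+\Delta)^{-O(1)}$ suffices.*

We show that the initial gaps of the stages are $O(1+R^2)$ on average, although $M_j$ grows. Let $V(\mu)=\min_{\mathcal K}f_\mu$. This function is concave and nondecreasing on $[0,\infty)$, and $V(\mu)\le V(0)+\mu R^2/2$. So the chord slopes
$$\sigma_j=\frac{V(2\mu_j)-V(\mu_j)}{\mu_j}$$
are nondecreasing in $j$ and lie in $[0,R^2/2]$.

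For $j\ge-1$, define
$$g_j(x)=2^jf(x)+\tfrac12|x|^2-2^jV(2^{-j}),$$
which is nonnegative on $\mathcal K$. Stage $j$ starts with gap $\Delta_j=M_j^2g_j(x_j)$ and ends with $g_j(x_{j+1})\le M_j^{-2}$. In the following combination, the terms that depend on $x$ cancel:
$$g_{j+1}(x)-3g_j(x)+2g_{j-1}(x)=\sigma_{j+1}-\sigma_j .$$
Taking $x=x_{j+1}$ and using $g_{j-1}\ge0$, we obtain
$$\Delta_{j+1}\le6+36(j+2)(\sigma_{j+1}-\sigma_j).$$

For the first stage, $I\preceq\nabla^2f_1\preceq2I$, and the minimizer of $f_1$ on $\mathcal K$ has norm at most $R$. The one-step bound in Eq. (9) below, with $H=I$, $\alpha=1$, $\beta=2$ and $\tau\le1$, gives $g_0(x_0)\le R^2/2+1/4$. Summing,
$$\sum_{j=0}^J\Delta_j\le18R^2+9+6J+18(J+1)R^2\le36(J+1)(1+R^2). \tag{7}$$

The function $(2+\Delta)^{1/3}\log(2+\Delta)$ is increasing and concave. By Lemma B.1 and Jensen's inequality, stages $0,\dots,J$ use $O((J+1)\Lambda(R))$ evaluations. Moreover,
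$$f(x_{J+1})-f(x^\star)\le V(\mu_J)-V(0)+\mu_JM_J^{-2}\le2^{-J}(1+R^2)\le\varepsilon .$$

Finally, accuracy $\tau\mu_j/M_j^2$ for $f$ gives accuracy $\tau$ for $F_j$. For $j\le J$, Eq. (7) and the choice of $J$ show that $2+\Delta_j$, $M_j$ and $1/\mu_j$ are at most a fixed power of $(2+R)/\varepsilon$. So the stated accuracy suffices. ∎

### B.4. Proof of Theorem 3.3

Part 1 follows from Prop. 3.5, since $\hat x$ is the best evaluated point.

For part 2, we first remove the degenerate directions. Fix a unit vector $v$ and let $h(x)=v^{\mathsf T}\nabla^2f(x)v$. By Eq. (2), the gradient of $\sqrt{1+\log(1/h)}$ has norm at most $3$ wherever $h>0$. Hence $h$ is positive everywhere or zero everywhere. So the kernel of the Hessian on $\mathcal E$ does not depend on the point.

Along this kernel $f$ is affine and nonnegative, hence constant. Both $f$ and its quadratic models therefore depend only on the projection onto the orthogonal complement of the kernel. If the complement is trivial, every $e_t$ is zero. Otherwise we project $\mathcal K$ onto it, and may assume $\nabla^2f(x^\star)\succeq\kappa I$.

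By Eq. (2), the Hessian is 6-Lipschitz. It is thus at least $\kappa I/2$ within distance $\kappa/12$ of $x^\star$. Let $\hat x$ be the point from which round $t+1$ takes its Newton step. Put $\rho=|\hat x-x^\star|$ and $\hat e=f(\hat x)-f(x^\star)\le e_t$.

If $\hat e\ge\kappa^3/576$, then $e_{t+1}\le\hat e\le576\kappa^{-3}e_t^2$ and we are done. Otherwise, convexity and optimality of $x^\star$ give $\hat e\ge\frac\kappa4\min\{\rho,\kappa/12\}^2$. Thus $\rho<\kappa/12$ and $\rho^2\le4\hat e/\kappa$.

Let $q$ be the quadratic model at $\hat x$, so that $|\nabla f(y)-\nabla q(y)|\le3|y-\hat x|^2$. Put $\rho_+=|x^+-x^\star|$. The optimality conditions of $x^+$ and $x^\star$ give
$$\langle\nabla q(x^+),x^+-x^\star\rangle\le0\le\langle\nabla f(x^\star),x^+-x^\star\rangle .$$
By strong convexity of $q$,
$$\tfrac\kappa2\rho_+^2\le\langle\nabla f(x^\star)-\nabla q(x^\star),x^+-x^\star\rangle\le3\rho^2\rho_+ .$$
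So $\rho_+\le6\rho^2/\kappa\le\rho/2$. Finally,
$$e_{t+1}\le\langle\nabla f(x^+)-\nabla q(x^+),x^+-x^\star\rangle\le3\Big(\frac{3\rho}2\Big)^2\frac{6\rho^2}\kappa\le\frac{648\,e_t^2}{\kappa^3}.\qquad∎$$

### B.5. Proof of Corollary 3.4

If $\varepsilon\ge\kappa$, use Thm. 3.3(1). Otherwise use it to reach $e_t\le\kappa^3/1296$. From then on, the quantity $648\kappa^{-3}e_t\le1/2$ is at least squared in each round.

If the support of $u$ has diameter at most $D$, then $|Y_v|\le D$ in Appx. B.1. By Eq. (5), for every $x$ and unit $v$,
$$h\ge\mathbb E(G_v-Y_v)^2\ge\mathbb P(|G_v|\ge D+1)\ge2\phi(D+2)\ge \exp(-(D+2)^2).\qquad∎$$

## C. Details of the Newton routine

This appendix defines SOLVE and proves Lemma B.1. Let $F$ be normalized. Write $\mathcal C$ for its feasible set, $s^\star$ for its minimizer there, and
$$\mathcal Q(c)=\{w\in\mathcal C:|w-c|\le1/4\}.$$
Strong convexity gives $|s-s^\star|^2\le2\operatorname{gap}(s)$ on $\mathcal C$.

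### C.1. Basic estimates

Integrating the third-derivative bound gives $\nabla^2F(s)\succeq \exp(-|s-y|)\nabla^2F(y)$ for all $s,y$. With $\rho=|s-y|$, the inequality $\int_0^1(1-t)e^{-t\rho}dt\ge1/(2+\rho)$ then yields
$$F(s)-F(y)-\langle\nabla F(y),s-y\rangle\ge\frac{\|s-y\|^2_{\nabla^2F(y)}}{2+\rho}. \tag{8}$$

Next, suppose $\alpha H\preceq\nabla^2\Psi\preceq\beta H$ on a compact convex set $\mathcal Q$. Let $w\in\mathcal Q$ and $|g-\nabla\Psi(w)|\le\tau$. Let $w^+$ minimize $\langle g,\cdot-w\rangle+\frac\beta2\|\cdot-w\|_H^2$ on $\mathcal Q$. Then for all $y\in\mathcal Q$,
$$\Psi(w^+)-\Psi(y)+\tfrac\beta2\|w^+-y\|_H^2\le\tfrac{\beta-\alpha}2\|w-y\|_H^2+\tau|w^+-y| . \tag{9}$$
To see this, add three inequalities: the quadratic upper bound for $\Psi(w^+)$ around $w$, the quadratic lower bound for $\Psi(y)$ around $w$, and the strong convexity inequality of the model at its minimizer $w^+$.

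Finally, let $\Psi=F+\frac\lambda2|\cdot-c|^2$ with $\lambda\ge0$, and let $H$ be a $\frac1{32}$-accurate Hessian of $\Psi$ at $c$. We have $\nabla^2\Psi\succeq I$, $\frac{32}{31}e^{1/4}<\frac43$ and $\frac{32}{33}e^{-1/4}>\frac23$. Hence
$$\tfrac23H\preceq\nabla^2\Psi\preceq\tfrac43H\quad\text{on }\mathcal Q(c). \tag{10}$$

### C.2. Halving the gap

> **HALVE$(s,\Delta)$**, for $\Delta\ge1/16$
>
> Put $N=\lceil\Delta^{1/3}\rceil$, $\lambda=N^2$, $\eta=(2N)^{-26}$ and $v=s$. Use evaluations of accuracy $\tau=\eta/4$. Repeat the following $128N$ times, then return $s$.
>
> 1. Set $c=s+(v-s)/N$ and $\Psi=F+\frac\lambda2|\cdot-c|^2$. Let $H$ be the evaluated Hessian of $\Psi$ at $c$.
> 2. Let $w_0$ minimize $\|w-s\|_H$ over $\mathcal Q(c)$.
> 3. From $w_0$, take $\lceil32\log_2(2N)\rceil$ steps $w\mapsto w^+$ on $\mathcal Q(c)$ with $\beta=4/3$. Call the result $\tilde y$.
> 4. Replace $v$ by the projection of $v+N(\tilde y-c)$ onto $\mathcal C$. Replace $s$ by $\tilde y$ if the evaluated value of $F$ at $\tilde y$ is smaller by at least $2\tau$.

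**Lemma C.1.** *If $\operatorname{gap}(s)\le\Delta$, then $\mathrm{HALVE}(s,\Delta)$ returns a point with gap at most $\Delta/2$.*

*Proof.* Denote the updated points by $s^+$ and $v^+$. Line 4 ensures
$$F(s^+)\le F(s),\qquad F(s^+)\le\min\{F(s),F(\tilde y)\}+\eta. \tag{11}$$
Let $\Pi=\operatorname{gap}(s)+\frac12|v-s^\star|^2$, which is initially at most $2\Delta$. We show that each repetition decreases $\Pi$ by at least $\Delta/(64N)$, as long as $\Pi\le2\Delta$ and $\operatorname{gap}(s)>\Delta/2$. Since the gap never increases, this proves the lemma.

*Step 1: the exact subproblem.* Let $y$ minimize $\Psi$ on $\mathcal Q(c)$. The point $c\in\mathcal C$ satisfies the ball constraint strictly, so that constraint has a Lagrange multiplier. Thus there is $\lambda'\ge\lambda$, with $\lambda'=\lambda$ unless $|y-c|=1/4$, such that
$$\langle\nabla F(y)+\lambda'(y-c),w-y\rangle\ge0\quad\text{for all }w\in\mathcal C. \tag{12}$$
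By strong convexity of the Lagrangian, $\Psi(w)-\Psi(y)\ge\frac{\lambda'}2|w-y|^2$ on $\mathcal Q(c)$.

*Step 2: accuracy of $\tilde y$.* We have $|s-s^\star|\le\sqrt{2\Delta}$, $|v-s^\star|\le2\sqrt\Delta$ and $\Delta\le N^3$. So $|s-y|\le|s-v|/N+1/4\le4N$.

By Eq. (12), the left side of Eq. (8) is at most $\Delta+\lambda'|s-y|/4\le2N\lambda'$. Therefore
$$\|s-y\|^2_{\nabla^2\Psi(y)}\le12N^2\lambda'+16N^2\lambda\le28N^2\lambda' .$$
The projection in line 2 does not increase the $H$-distance to $y$. By Eq. (10),
$$\tfrac23\|w_0-y\|_H^2\le28N^2\lambda'\le(2N)^5\lambda'.$$

Let $r_0=\frac23\|w_0-y\|_H^2$. For $i\ge1$, let $r_i=\Psi(w_i)-\Psi(y)+\frac23\|w_i-y\|_H^2$. Eq. (9) with $\alpha=2/3$ gives $r_{i+1}\le r_i/2+\tau/2$. After the steps of line 3,
$$\Psi(\tilde y)-\Psi(y)\le(2N)^{-27}\lambda'+\tau\le\lambda'\eta,\qquad \xi:=|\tilde y-y|\le\sqrt{2\eta}.$$
It follows that $F(\tilde y)\le F(y)+\lambda'\eta+\lambda\xi/4$.

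*Step 3: the potential.* Put
$$\gamma=\lambda/\lambda'\le1,\qquad p=s+(s^\star-s)/N,\qquad\bar v=v+N(y-c).$$
Then $v-s^\star=N(c-p)$ and $\bar v-s^\star=N(y-p)$. By Eq. (12) and convexity,
$$\begin{aligned}\tfrac12|\bar v-s^\star|^2-\tfrac12|v-s^\star|^2&=\lambda\langle y-c,y-p\rangle-\tfrac\lambda2|y-c|^2\\&\le\gamma\big(F(p)-F(y)\big)-\tfrac\lambda2|y-c|^2 .\end{aligned}$$
Since $|\bar v-s^\star|\le3N^2$ and $|v^+-s^\star|\le|\bar v-s^\star|+N\xi$,
$$\tfrac12|v^+-s^\star|^2\le\tfrac12|\bar v-s^\star|^2+4N^3\xi .$$
Eq. (11) and the inequality $\min\{0,t\}\le\gamma t$ give
$$F(s^+)-F(s)\le\gamma\big(F(y)-F(s)\big)+\lambda\eta+\lambda\xi/4+\eta .$$
Add these three bounds and use $F(p)\le F(s)-\operatorname{gap}(s)/N$:
$$\Pi^+-\Pi\le-\frac\gamma N\operatorname{gap}(s)-\frac\lambda2|y-c|^2+8N^3\sqrt\eta .$$
If $\gamma=1$, the first term is at most $-\Delta/(2N)$. Otherwise the second term equals $-N^2/32\le-\Delta/(32N)$. The last term is $2^{-10}N^{-10}\le\Delta/(64N)$. This proves the claimed decrease. ∎

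### C.3. Stopping rule and proof of Lemma B.1

To test a point $s$, take a $\frac1{32}$-accurate gradient $g$ and Hessian $H$ of $F$ at $s$, and compute
$$\delta(s)=\max_{w\in\mathcal Q(s)}\big\{-\langle g,w-s\rangle-\tfrac13\|w-s\|_H^2\big\}.$$
The test *passes* if $\delta(s)\le1/8$. Apply the lower bound of Eq. (10) on $\mathcal Q(s)$, and the upper bound at the midpoint of $s$ and the maximizer. This gives
$$F(s)-\min_{\mathcal Q(s)}F\le\delta(s)+\tfrac1{128},\qquad\delta(s)\le2\operatorname{gap}(s)+\tfrac1{128}.$$
So the test passes if $\operatorname{gap}(s)\le1/32$. If $\operatorname{gap}(s)>1$, then moving from $s$ towards $s^\star$ shows that
$$F(s)-\min_{\mathcal Q(s)}F\ge\min\Big\{\operatorname{gap}(s),\tfrac14\sqrt{\operatorname{gap}(s)/2}\Big\}>\tfrac{17}{128},$$
and the test fails.

> **SOLVE$(F,s)$**
>
> For $i=0,1,2,\dots$: starting from $s$, apply HALVE successively with $\Delta=2^i,2^{i-1},\dots,2^{-4}$. Return the result if it passes the test.

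Any returned point has gap at most $1$. By Lemma C.1, the routine stops no later than the first $i$ with $2^i\ge\operatorname{gap}(s)$. Pass $i$ uses $O(2^{i/3}(i+1))$ evaluations of accuracy $2^{-O(i+1)}$, all at feasible points. Summing over $i$ proves Lemma B.1. ∎

## D. Proof of Theorem 4.1

We build a chain of coordinates in which each link is invisible to second order while its two coordinates are zero. We then hide this chain among rotated copies of itself.

### D.1. Intervals

For $t>0$, let $\pi_t(s)=\Phi(t-s)-\Phi(-t-s)$ and $\psi_t=-\log\pi_t$. The function $\psi_t$ is even and convex. Direct computation gives
$$\psi_t'(s)=\frac{2\phi(t)e^{-s^2/2}\sinh(ts)}{\pi_t(s)},\qquad \omega(t):=\psi_t''(0)=\Big(\int_0^1e^{t^2(1-r^2)/2}\,dr\Big)^{-1}.$$
So $\omega$ is strictly decreasing and $\omega(t)\ge e^{-t^2/2}$. Since $e^{-s^2/2}\pi_t(0)\le\pi_t(s)\le\pi_t(0)$, for $s\ge0$ we have
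$$e^{-s^2/2}\,\omega(t)\frac{\sinh(ts)}t\le\psi_t'(s)\le\omega(t)\frac{\sinh(ts)}t. \tag{13}$$
For fixed $s>0$, the derivative $\psi_t'(s)$ is continuous in $t$. It tends to $s$ as $t\to0$ and to $0$ as $t\to\infty$. Hence it takes every value in $(0,s)$.

Any finite sum $\sum_i\psi_{t_i}(\langle k_i,z\rangle-b_i)$ is the loss $\ell$ of a CARE instance. Indeed, take $\mathbf Y\sim\mathcal N(Bz,I)$, where $B$ has rows $k_i^{\mathsf T}$, and $\mathcal S=\prod_i[b_i-t_i,b_i+t_i]$.

### D.2. A link

Let $m$ be the largest integer with $64m^{3/2}\log m\le R$. Then $m\ge2$ and $m=\Omega((R/\log R)^{2/3})$. Put
$$L=\Big\lfloor\tfrac16\log\tfrac1\varepsilon\Big\rfloor,\qquad\delta=\frac{24\log m}{\sqrt L},\qquad\zeta=m\delta,\qquad p=mL .$$
The assumptions give $L\ge16\log R\ge24\log m$, and hence $\delta^2\le L$.

**Lemma D.1.** *Let $0<g\le\delta e^{-L}$. There are $t,r>0$ and $c\in[0,1)$ such that $P=\psi_t$ and $Q(s)=\psi_1(cs)+\psi_r(\sqrt{1-c^2}\,s)$ satisfy*
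$$P''(0)=Q''(0),\qquad P'(\delta)=g,\qquad Q'((2m+1)\delta)=g/m .$$

*Proof.* Choose $t$ with $\psi_t'(\delta)=g$, and put $w=\omega(t)$. By Eq. (13), $g\ge\delta e^{-(t^2+\delta^2)/2}$. Thus $t^2\ge L\ge\delta^2$, and $\xi:=t\delta\ge24\log m$. Using Eq. (13) again,
$$w\le\frac g\delta\cdot\frac{\xi e^{\xi/2}}{\sinh\xi}\le\frac{4g}\delta e^{-\xi/4}\le\frac{4g}{\delta m^6}.$$
In particular $w<1/2<\omega(1)$. For $r\ge t$, define
$$c^2=\frac{w-\omega(r)}{\omega(1)-\omega(r)}\in\Big[0,\frac w{\omega(1)}\Big].$$
Then $Q''(0)=w=P''(0)$ for every $r$.

Let $s=(2m+1)\delta\le\frac52m\delta$. At $r=t$ we have $Q=P$, so $Q'(s)\ge g>g/m$. For all $r$ we have $c^2s^2\le50Le^{-L}/m^4\le1$, and so $\sinh(cs)\le1.2\,cs$. As $r\to\infty$, Eq. (13) therefore gives
$$Q'(s)\le1.2\,ws+o(1)\le\frac{12g}{m^5}+o(1)\le\frac{3g}{4m}+o(1).$$
By continuity, some $r$ gives $Q'(s)=g/m$. ∎

### D.3. The instance

Put $a=1+1/m$, $\vartheta=(1-1/m)/a^2$ and $g_j=\delta e^{-L}\vartheta^j$. Note that $e^{-4/m}\le\vartheta<1$. For $1\le j<p$, let $P_j,Q_j$ be given by Lemma D.1 with $g=g_j$.

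Put $\beta=1/(m\sqrt L)$, so that $\beta\zeta\le1$. Choose $P_0$ and $P_p$ of the form $s\mapsto\psi_t(\beta s)$ with
$$P_0'(\zeta)=(1-1/m)g_0,\qquad P_p'(\zeta)=(1-1/m)g_{p-1}.$$
This is possible because both values are less than $\beta^2\zeta=\delta/(mL)$. For $y\in\mathbb R^p$, define
$$\mathcal G(y)=P_0(y_1)+\sum_{j=1}^{p-1}\big[P_j(ay_j-y_{j+1})+Q_j(ay_j+y_{j+1})\big]+P_p(y_p).$$
Let $\mathcal G^\circ$ be the same function with $P_0(y_1)$ replaced by $P_0(y_1-2\zeta)$.

The function $\mathcal G$ is even and convex, so it is minimized at $0$. The function $\mathcal G^\circ$ is minimized at $(\zeta,\dots,\zeta)$. Indeed, at that point the $j$-th bracket has derivative $a^2g_j=(1-1/m)g_{j-1}$ in $y_j$ and derivative $-(1-1/m)g_j$ in $y_{j+1}$. These cancel along the chain and against the two end terms.

Let $z=(z_1,\dots,z_p)$ with blocks $z_j\in\mathbb R^{N+1}$, where $N$ is chosen later. For each $j$, let $u_{j,0},\dots,u_{j,N}$ be an orthonormal basis, and put $y^l_j=\langle u_{j,l},z_j\rangle$. The instance is
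$$\ell(z)=\mathcal G^\circ(y^0)+\sum_{l=1}^N\mathcal G(y^l).$$
By Appx. D.1, it satisfies CARE with $\Gamma=I$. It has three further properties.

**(a) The metric does not depend on the bases.** The squares of the three linear forms in the $j$-th bracket sum to $2a^2y_j^2+2y_{j+1}^2$. So $|Bz|^2=\sum_jc_j|z_j|^2$ with fixed $c_j\in[2,7]$. The global minimizer $z^\star=(\zeta u_{j,0})_{j}$ satisfies
$$|Bz^\star|^2\le7p\zeta^2=4032\,m^3\log^2m\le R^2 .$$
It therefore lies in both the box $[-R,R]^n$ and the ellipsoid $\{|Bz|\le R\}$.

**(b) Any point with $y_p^0\le\zeta/4$ fails.** The gradient vanishes at $z^\star$. So $\ell(z)-\ell(z^\star)$ is the sum of the Bregman divergences of the convex summands, each of which is nonnegative. Eq. (13) and $\beta\zeta\le1$ give $P_p'(\zeta/2)\le\frac{\sqrt e}2P_p'(\zeta)\le\frac56P_p'(\zeta)$. Keeping only the summand $P_p(y_p^0)$,
$$\ell(z)-\ell(z^\star)\ge\int_{\zeta/4}^{\zeta/2}\big(P_p'(\zeta)-P_p'(s)\big)\,ds\ge\frac{\zeta g_{p-1}}{48}\ge\frac{12m\log^2m}{L}\,e^{-5L}\ge11\varepsilon .$$
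Hence $\mathbb P_A(z)<(1-\varepsilon)\mathbb P_A^\star$.

**(c) Links at zero are invisible.** Since $P_j''(0)=Q_j''(0)$, the Hessian of $\mathcal G$ at $0$ is diagonal. Number the summands of $\mathcal G$ from $0$ to $p$, counting each bracket as one. Let $T_j$ be the $j$-th summand minus its second-order Taylor polynomial at $0$. Then
$$\ell(z)=q(z)+P_0(y_1^0-2\zeta)-P_0(y_1^0)+\sum_{l=0}^N\sum_{j=0}^pT_j(y^l), \tag{14}$$
where $q$ is a constant plus a fixed linear combination of the $|z_j|^2$. Thus $q$ does not depend on the bases.

The function $T_0$ depends only on $y_1$, and $T_p$ only on $y_p$. Every other $T_j$ depends only on $(y_j,y_{j+1})$. Each has zero value, gradient and Hessian when its own arguments vanish.

We now show that $p-2$ evaluations do not suffice. This proves the theorem, because $p-2=\Omega((R/\log R)^{2/3}\log(1/\varepsilon))$. We regard the output as one more query, so the queries are $z^{(k)}$ with $k\le p-1$.

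### D.4. Deterministic algorithms

Take $N=p$ and let $\mathcal Z$ be the box in (a). Fix $u_{1,0}$ arbitrarily. On receiving $z^{(k)}$, extend the bases as follows.

1. In each block $j$, fix a unit vector $u_{j,k}$ orthogonal to the vectors already fixed there, such that $z_j^{(k)}$ lies in the span of the fixed vectors.
2. Then fix a unit vector $u_{k+1,0}$ orthogonal to the vectors fixed in block $k+1$.

For every completion of the bases, the point $z^{(k)}$ has $y^l=0$ for $l>k$, and $y_j^0=0$ for $j>k$. By (c), every term of Eq. (14) that involves an unfixed vector has zero value, gradient and Hessian at $z^{(k)}$. So the exact answer is the same for all completions, and we return it.

At the end, complete the bases arbitrarily. All answers are correct for the resulting instance. The output has $y_p^0=0$, so it fails by (b).

### D.5. Randomized algorithms

Let $\mathcal Z$ be the ellipsoid in (a), so that every query has $|z|\le R$. Draw the $p$ bases independently and uniformly. Define
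$$\ell_k(z)=q(z)+P_0(y_1^0-2\zeta)-P_0(y_1^0)+\sum_{j=0}^kT_j(y^0),$$
which involves only $u_{1,0},\dots,u_{k+1,0}$. Consider a simulated run in which query $k$ is answered using $\ell_k$. In this run, $z^{(k)}$ is a function of the algorithm's random seed and of $u_{1,0},\dots,u_{k,0}$.

Given those variables, each $u_{j,0}$ with $j>k$ is uniform on the unit sphere. Given the seed and all the $u_{j,0}$, each $u_{j,l}$ with $l\ge1$ is uniform on the unit sphere of $u_{j,0}^\perp$. By the standard bound for spherical caps, each corresponding coordinate $y_j^l$ of $z^{(k)}$ exceeds $N^{-2/5}$ in absolute value with probability at most $2\exp(-N^{1/5}/(2R^2))$.

There are at most $p^2(N+1)$ such coordinates over all queries. So with probability tending to $1$ as $N\to\infty$, none of them exceeds $N^{-2/5}$.

On this event, $\ell-\ell_k$ is a sum of $N+1$ functions of disjoint groups of orthonormal coordinates. Each function has zero value, gradient and Hessian at the origin, and at $z^{(k)}$ its arguments are at most $N^{-2/5}$ in size. The value, gradient and Hessian of $\ell-\ell_k$ at $z^{(k)}$ therefore have sizes
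$$O(N^{-1/5}),\qquad O(N^{-3/10}),\qquad O(N^{-2/5}),$$
with constants independent of $N$. By (a), the same bounds hold in the coordinates of Sec. 2. For large $N$, all simulated answers are thus $\tau$-accurate on this event, and the output has $|y_p^0|\le\zeta/4$.

Now let the actual oracle answer query $k$ using $\ell_k$ whenever that answer is $\tau$-accurate, and exactly otherwise. On the event above, the actual run equals the simulated run, and it fails by (b). For large $N$ this event has probability greater than $1/2$. Averaging over the bases gives a fixed instance on which the algorithm fails with probability greater than $1/2$. ∎
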